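# On Statistical Learning of Polytopes: Sharp Sample Complexity in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Najafi et al. proved that $O\big(\frac{K^2}{\epsilon}\log\frac K\epsilon\big)$ uniform samples suffice to learn a $K$-dimensional simplex to total-variation error $\epsilon$. They left open the dependence on $K$ for polytopes with $r>K+1$ vertices. We prove that every estimator needs $\Omega\big(\frac{rK}{\epsilon}\log\min\{\frac rK,\frac1\epsilon\}\big)$ samples when $2K\le r\le 2^{K/8}$ and $\epsilon$ is below an explicit threshold. We also prove that $O\big(\frac{rK}{\epsilon}\log\frac K\epsilon\big)$ samples suffice for every $r$. When $r/K$ and $1/\epsilon$ are positive powers of $K$, the bounds agree up to a constant factor, logarithm included. Finally, the continuously-relaxed estimator of Najafi et al. attains the same upper bound, apart from a shape-dependent term that does not involve $\epsilon$. This disproves their conjecture that its $\epsilon^{-2}$ dependence cannot be improved.

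## 1 Introduction

Measurements that are mixtures of $r$ unknown sources lie in the convex hull of the source profiles. If they have $K$ coordinates and $r=K+1$, this hull is a simplex. Najafi et al. [1] studied its recovery from $n$ uniformly distributed points. They showed that the Maximum Likelihood Estimator (MLE), the smallest simplex containing the data, has total-variation error at most $\epsilon$ with probability $1-\zeta$ once
$$
n\ \ge\ \frac C\epsilon\Big[K^2\log\frac K\epsilon+\log\frac1\zeta\Big]. \tag{1}
$$
Their proof treats a simplex as an intersection of $K+1$ half-spaces. As they point out, it may not extend to more sources, because the number of facets then grows very quickly. A polytope with $2K$ vertices can already have exponentially many.

We determine how far (1) extends. Our main result is that, for $2K\le r\le2^{K/8}$ and small $\epsilon$, every estimator of a polytope with $r$ vertices from uniform samples needs
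$$
n\ \ge\ \frac c\epsilon\Big[rK\log\min\Big\{\frac rK,\frac1\epsilon\Big\}+\log\frac1\zeta\Big]. \tag{2}
$$
Conversely, (1) holds for all polytopes with $K^2$ replaced by $rK$. For example, at fixed confidence, learning a polytope with $K^2$ vertices to error $1/K$ takes $\Theta(K^4\log K)$ samples. This exceeds the number of parameters divided by $\epsilon$ by a logarithmic factor that no estimator can avoid.

We also revisit the continuous relaxation of the MLE proposed in [1]. We reduce its sample complexity from $\tilde O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-1})$, and show that no continuous loss function frees it from a condition on the shape of the target.

Section 1.1 discusses earlier work and Section 2 fixes notation. Section 3 states the results and explains the construction behind (2). Section 4 lists what remains open. The proofs are in the two appendices.

### 1.1 Related Works

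For fixed $K$, Brunel [2] bounded the risk of the minimum-volume enclosing polytope by $r\log n/n$ times an unspecified function of $K$. His deviation inequality for polytopes in the unit cube already contains the term $4Kr\log n/n$. However, it measures unnormalized volume and has a prefactor depending on $K$, so it does not give a total-variation bound with absolute constants.

A bound polynomial in $K$ follows by combining the argument of [1] with Kupavskii's theorem [3] that these polytopes have VC dimension $O(rK^2\log r)$. This gives $\tilde O(rK^2/\epsilon)$ samples. The extra factor $K$ is inherent in that route, since the VC dimension at $r=2K$ was recently shown to have order $K^3$ [4]. Our upper bound avoids it by using the uniformity of the samples.

The lower bounds known to us are much smaller than (2). Brunel [2] proved a risk bound $\Omega(r/n)$ in the plane. Saberi et al. [5] proved that noiseless simplices need $\Omega(K/\epsilon)$ samples. Goyal and Rademacher [6] proved that general convex bodies need $2^{\Omega(\sqrt{K/\epsilon})}$ samples. On the algorithmic side, simplices can be learned in polynomial time [7], and another penalized minimum-volume estimator is analyzed in [8], with sample sizes on the $\epsilon^{-2}$ scale.

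Several of our ingredients have precedents. Attaching pyramids to facets is the device of [2] and [6], where each added vertex encodes one bit. In our construction it encodes order $K\log\min\{r/K,1/\epsilon\}$ bits. The way we gain the logarithm is modeled on superlinear VC lower bounds for threshold networks [9] and unions of half-spaces [10]. Fano's inequality with a reference measure is standard [11]. Rounding a polytope only after a change of coordinates is in the spirit of Rothvoss [12].

## 2 Notation and Definitions

Throughout, $r>K\ge2$ and $\epsilon,\zeta\in(0,1)$. The letters $c,C$ denote positive absolute constants, $[q]=\{1,\dots,q\}$, and $\mathbb B$ is the Euclidean unit ball.

Let $\mathbb S_{K,r}$ be the set of convex polytopes in $\mathbb R^K$ with nonempty interior and at most $r$ vertices. Write $\mathbb P_{\mathcal S}$ for the uniform distribution on $\mathcal S$. Integrating the minimum of two densities gives
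$$
\mathcal D_{\rm TV}(\mathbb P_{\mathcal S},\mathbb P_{\mathcal S'})=1-\frac{\mathrm{Vol}(\mathcal S\cap\mathcal S')}{\max\{\mathrm{Vol}(\mathcal S),\mathrm{Vol}(\mathcal S')\}}. \tag{3}
$$
We observe i.i.d. points $X_1,\dots,X_n\sim\mathbb P_{\mathcal S_T}$, where $\mathcal S_T\in\mathbb S_{K,r}$ is unknown and has volume $V_T$. An estimator may be randomized and may output any probability distribution. Its *error* is the total-variation distance of that output from $\mathbb P_{\mathcal S_T}$.

**Definition 1 (Sample Complexity).** The number $n^*(K,r,\epsilon,\zeta)$ is the least $n$ for which some estimator has error at most $\epsilon$ with probability at least $1-\zeta$, for every $\mathcal S_T\in\mathbb S_{K,r}$.

The next definition is that of [1], applied to polytopes.

**Definition 2 (Continuously-Relaxed Risk).** Write $\mathcal S=\{x: w_F^Tx+b_F\le0\text{ for all facets }F\}$ with $\|w_F\|_2=1$. The *planar distance* from $\mathcal S$ is
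$$
d_{\mathcal S}(x)=\max\{0,\ \max_F(w_F^Tx+b_F)\}.
$$
For $\gamma>0$ and a nondecreasing function $\ell$, normalized so that $\ell(0)=0$, put
$$
\hat R_{\rm CRR}(\mathcal S)=\frac1{\sqrt n}\sum_{i=1}^n\ell\big(d_{\mathcal S}(X_i)\big)+\gamma\,\mathrm{Vol}(\mathcal S).
$$

Our hard polytopes are described through their facet normals.

**Definition 3 (Transitive Configuration).** A finite set $W$ in a Euclidean space is *transitive* if $0$ is interior to $\mathrm{conv}(W)$ and the orthogonal maps preserving $W$ act transitively on it. For $0<\beta\le1$, a nonempty set $A\subset W$ is *$\beta$-exposed* if some vector $p$ satisfies
$$
w^Tp=1\quad(w\in A),\qquad w^Tp\le1-\beta\quad(w\in W\setminus A).
$$

For transitive $W$, the polar polytope $W^\circ=\{x:w^Tx\le1\text{ for all }w\in W\}$ has one vertex for each facet of $\mathrm{conv}(W)$. It has one facet $F_w$ for each $w\in W$. By symmetry, every cone $\mathrm{conv}(F_w\cup\{0\})$ has volume $\mathrm{Vol}(W^\circ)/|W|$.

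## 3 Statistical Learning of Polytopes: Method and Results

We begin with the lower bound.

**Theorem 1 (Lower Bound on Sample Complexity).** *Assume $2K\le r\le2^{K/8}$, $\zeta\le1/4$, and*
$$
\epsilon\ \le\ 2^{-15}\,\frac{\log_2(K/\log_2r)}{\log_2r}.
$$
*Then*
$$
n^*(K,r,\epsilon,\zeta)\ \ge\ \frac c\epsilon\Big[rK\log\min\Big\{\frac rK,\frac1\epsilon\Big\}+\log\frac1\zeta\Big].
$$

When $r$ is at most a fixed power of $K$, the threshold on $\epsilon$ is bounded away from zero, so the theorem covers constant accuracy. The next result goes in the other direction and needs no assumption on the shape or position of $\mathcal S_T$.

**Theorem 2 (Sample Complexity of MLE).** *Assume*
$$
n\ \ge\ \frac C\epsilon\Big[rK\log\frac K\epsilon+\log\frac1\zeta\Big]. \tag{4}
$$
*With probability at least $1-\zeta$, every $\mathcal S\in\mathbb S_{K,r}$ that contains the data and has volume at most $V_T$ has error at most $\epsilon$. In particular, this holds for the MLE.*

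Both theorems are proved in Appendix A. Together they give the exact order of the sample complexity, and identify the factor left unspecified in Brunel's bound, which is inequality (3) of [1].

**Corollary 1 (Sharp Rates).**

*i) Fix $a\in(0,1)$. Under the assumptions of Theorem 1, if $r\ge K^{1+a}$ and $r^{-1/a}\le\epsilon\le K^{-a}$, then*
$$
n^*(K,r,\epsilon,\zeta)=\Theta\Big(\frac1\epsilon\Big[rK\log\frac K\epsilon+\log\frac1\zeta\Big]\Big),
$$
*with constants depending only on $a$.*

*ii) Let $A(K)$ be the least number such that the minimax expected error over $\mathbb S_{K,r}$ is at most $A(K)\,r\log n/n$ for all $r>K$ and $n\ge2$. Then $A(K)=\Theta(K)$ as $K\to\infty$.*

We turn to the relaxed estimator. Let $\rho$ be the distance from the centroid of $\mathcal S_T$ to its boundary.

**Theorem 3 (Sample Complexity of the Relaxation).**

*i) Assume (4), with a larger absolute constant, and*
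$$
\sqrt n\;\ell\Big(\frac{\epsilon\rho}{32K^2}\Big)\ \ge\ 16\gamma V_T. \tag{5}
$$
*With probability at least $1-\zeta$, every $\mathcal S^*\in\mathbb S_{K,r}$ with $\hat R_{\rm CRR}(\mathcal S^*)\le\hat R_{\rm CRR}(\mathcal S_T)$ has error at most $\epsilon$.*

*ii) Suppose $\mathcal S_T$ lies within distance $\omega$ of a hyperplane and $\sqrt n\,\ell(\omega)<\gamma V_T/2$. Then every minimizer of $\hat R_{\rm CRR}$ over $\mathbb S_{K,r}$ has error greater than $1/2$.*

It is asked in [1] whether a suitable $\ell$ can remove the geometric restrictions on the target. A simplex of unit volume can be arbitrarily flat, so part ii) gives a negative answer for every $\ell$ that is continuous at zero. Part i) has the following consequence for the Soft-ML estimator of [1].

**Corollary 2 (Sample Complexity of Soft-ML).** *Let $r=K+1$ and $\ell(u)=1-e^{-Ku/\epsilon}$. Suppose each facet of $\mathcal S_T$ has area at most $\bar\lambda V_T^{(K-1)/K}$, and*
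$$
n\ \ge\ \frac C\epsilon\Big[K^2\log\frac K\epsilon+\log\frac1\zeta\Big]+\Big[16\gamma V_T\big(1+64\bar\lambda KV_T^{-1/K}\big)\Big]^2 .
$$
*Then, with probability at least $1-\zeta$, every minimizer of $\hat R_{\rm CRR}$ has error at most $\epsilon$.*

The second term does not involve $\epsilon$, and it is $O(K^2)$ for fixed $\gamma,\bar\lambda,V_T$. This disproves the conjecture stated after Corollary 1 of [1]. It also removes the diameter condition assumed there.

### 3.1 Construction of the Hard Polytopes

We start from $W^\circ$ and add vertices just outside it. Each new vertex raises a low pyramid on every facet that it sees. The following lemma, proved in Appendix B, turns the set $U$ of raised facets into a statistical hypothesis.

**Lemma 1 (Raising Facets).** *Let $W\subset\mathbb R^K$ be transitive and let $0<h\le\beta/2$. Let $\mathcal U$ be a family of subsets of $W$, each a disjoint union of at most $M$ sets that are $\beta$-exposed. Then there are polytopes $\mathcal S_U\supseteq W^\circ$, $U\in\mathcal U$, and a probability measure $\mathbb Q$ such that:*

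*i) $\mathcal S_U$ has at most $M$ more vertices than $W^\circ$;*

*ii) $\mathcal D_{\rm TV}(\mathbb P_{\mathcal S_U},\mathbb P_{\mathcal S_{U'}})\ge\dfrac h3\cdot\dfrac{|U\triangle U'|}{|W|}$;*

*iii) $\mathrm{KL}(\mathbb P_{\mathcal S_U}\,\|\,\mathbb Q)\le3h$.*

The dimension does not appear in iii). The uniform distribution on $(1+h)W^\circ$ would give divergence of order $Kh$ and lose a factor $K$ in Theorem 1. We instead let the density of $\mathbb Q$ decay exponentially in the planar distance, which is the kernel used in the Soft-ML loss.

It remains to encode many patterns with few vertices. As a first example, let $W$ be the product of the vertex sets of two regular simplices of dimension $K/2$. Then $W^\circ$ has $K+2$ vertices, and its facets form a square array of side $K/2+1$. Every nonempty proper subset of a row is $\frac12$-exposed. One new vertex per row therefore writes an almost arbitrary binary matrix, at order $K$ bits per vertex.

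To gain the logarithm, we use order $K$ regular $L$-gons, each in its own pair of coordinates. The new vertices come in groups of $L$, and those in a group have distinct binary names of length $1+\log_2L$. In each polygon, an arbitrary permutation assigns the group to the $L$ corners. A vertex then raises the facets that spell its name at its corner. This stores order $K\log L$ bits per vertex and a constant number of bits per facet label. The vertex budget allows $L$ of order $r/K$, and the margin of the polygon allows $L$ of order $\epsilon^{-1/2}$. These two limits produce the minimum in (2).

## 4 Conclusions

The bound of [1] extends from simplices to all polytopes, with $rK$ in place of $K^2$. In the range of Corollary 1, no estimator improves it by more than a constant factor. The continuous relaxation keeps the same dependence on $\epsilon$, but needs a condition on shape.

A logarithmic gap remains when $\epsilon$ is constant, when $r=O(K)$, and when $\epsilon$ is smaller than every power of $1/r$. Theorem 1 does not cover $r<2K$, so we do not claim that the logarithm is necessary for simplices. We also make no claim about the computational cost of the estimators.

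## Appendix A: Proof of Theorems

### Proof of Theorem 1

**Step 1: Parameters.** Put $\Lambda=\log_2r$ and $y=\log_2(K/\Lambda)$. The assumptions imply $K>50$, $\Lambda\le K/8$ and $3\le y\le\Lambda$. In particular, $\epsilon\le2^{-15}y/\Lambda\le2^{-15}$. Make the following choices.

- Let $k=\lfloor K/8\rfloor$, so that $k\ge K/10$.
- Let $L=2^\kappa$ be the largest power of two not exceeding $\min\{2r/K,(150\epsilon)^{-1/2}\}$. Then $2\le\kappa\le\Lambda$.
- Let $B=2^g$ be the largest power of two not exceeding $r/(4L)$. Since $r/(4L)\ge K/8$, we have $1\le g\le\Lambda$.
- Let $s=\lfloor y\rfloor-2$ and $m=\lceil g/s\rceil$.

We have $\max\{1,y/4\}\le s\le\Lambda$ and $2^s\le K/(4\Lambda)$. Hence
$$
m\le\Lambda,\qquad m+1\le 3\Lambda/s\le12\Lambda/y. \tag{6}
$$
Factor $B=q_1\cdots q_m$ into integers with $2\le q_t\le2^s$. Then
$$
(3k-1)+\kappa+\sum_{t=1}^m(q_t-1)<\frac{3K}8+\frac K8+\frac K4<K,
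$$
so there is an integer $q_0\ge2$ with
$$
K=(3k-1)+\kappa+\sum_{t=0}^m(q_t-1). \tag{7}
$$

**Step 2: The configuration.** For $q\ge2$, let $T_q=\{e_i-\mathbf 1/q:i\in[q]\}$, a subset of the $(q-1)$-dimensional space $\mathbf 1^\perp$. We identify it with $[q]$. It is transitive, and its convex hull has $q$ facets. Every nonempty proper subset $I\subset[q]$ is $1$-exposed, by the vector
$$
p_I=\frac{\mathbf 1_I-(|I|/q)\mathbf 1}{1-|I|/q}.
$$

For $u\in[L]$, put $z_u=(\cos\frac{2\pi u}L,\sin\frac{2\pi u}L)$. Define
$$
J=\big\{(e_a-\mathbf 1/k,\ e_a\otimes z_u):a\in[k],\ u\in[L]\big\}\subset\mathbf 1^\perp\times(\mathbb R^2)^k,
$$
and label its points by $(a,u)$. The ambient dimension is $3k-1$.

Write the polygon $\mathrm{conv}\{z_u\}$ as $\{z:\nu_u^Tz\le1,\ u\in[L]\}$. Then $\mathrm{conv}(J)$ consists of the points $(\lambda-\mathbf 1/k,x_1,\dots,x_k)$ with $\sum_a\lambda_a=1$ and $\nu_u^Tx_a\le\lambda_a$ for all $a,u$. Summing over $u$ shows that these inequalities already imply $\lambda_a\ge0$. Thus $\mathrm{conv}(J)$ has at most $kL$ facets and contains $0$ in its interior. Permuting the blocks and rotating the polygons shows that $J$ is transitive.

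For any $f:[k]\to[L]$, the vector $(0,z_{f(1)},\dots,z_{f(k)})$ has inner product $\cos\frac{2\pi(u-f(a))}L$ with the point $(a,u)$. Since $1-\cos(2\pi/L)\ge8/L^2$, the graph of $f$ is $(8/L^2)$-exposed in $J$.

Now let
$$
W=J\times T_{\kappa+1}\times(T_{q_1}\times\dots\times T_{q_m})\times T_{q_0}.
$$
This configuration is transitive, and it has dimension $K$ by (7). Facet counts add under products. So the number of vertices of $W^\circ$ is at most
$$
kL+(\kappa+1)+\sum_{t=0}^mq_t=kL+K-3k+m+3\le kL+K\le\frac{3r}4, \tag{8}
$$
where we used $m\le k$, $kL\le r/4$ and $K\le r/2$.

**Step 3: The exposed sets.** Fix distinct nonempty proper subsets $I_1,\dots,I_L$ of $[\kappa+1]$. Let $b$ range over the $B$ points of $T_{q_1}\times\dots\times T_{q_m}$. Choose an array $\pi=(\pi_{ab})$ of permutations of $[L]$, one for each pair $(a,b)$. For each $b$ and $j\in[L]$, put
$$
A_{bj}=\{(a,\pi_{ab}(j)):a\in[k]\}\times I_j\times\{b\}\times T_{q_0},
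\qquad U_\pi=\bigcup_{b,j}A_{bj}.
$$
The sets $A_{bj}$ are pairwise disjoint because each $\pi_{ab}$ is injective. There are $BL\le r/4$ of them.

To expose $A_{bj}$, concatenate the exposing vectors of its factors. Give weight $\frac12$ to the factor $J$, weight $\frac1{2(m+1)}$ to each of the next $m+1$ factors, and use the zero vector for $T_{q_0}$. The inner product with $w\in W$ is then a weighted average of numbers that are at most $1$. All of them equal $1$ exactly when $w\in A_{bj}$. Hence $A_{bj}$ is $\beta$-exposed with
$$
\beta=\min\Big\{\frac4{L^2},\frac1{2(m+1)}\Big\}.
$$

Set $h=300\epsilon$. The choice of $L$ gives $h\le2/L^2$. By (6), $4(m+1)h\le14400\,\epsilon\Lambda/y\le1$. So $h\le\beta/2$ and Lemma 1 applies. By (8), all the polytopes $\mathcal S_{U_\pi}$ belong to $\mathbb S_{K,r}$.

**Step 4: Packing.** Ignoring the factor $T_{q_0}$, which does not affect relative Hamming distances, each $U_\pi$ is a subset of a set of size
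$$
N=kLB(\kappa+1).
$$
The section of $U_\pi$ at $(a,u,b)$ is $I_{\pi_{ab}^{-1}(u)}$, so $U_\pi$ determines $\pi$. Since $L!\ge L^{L/2}$ and $\kappa\ge2$, the number of these sets is
$$
(L!)^{kB}\ge2^{kBL\kappa/2}\ge2^{N/3}.
$$
A Hamming ball of radius $N/50$ has at most $2^{H(1/50)N}\le2^{N/6}$ elements, where $H$ is the binary entropy. Greedy selection gives a family $\mathcal U$ of at least $2^{N/6}$ of the sets $U_\pi$, any two of which satisfy $|U\triangle U'|>|W|/50$. By Lemma 1 ii), the corresponding distributions are more than $h/150=2\epsilon$ apart.

**Step 5: Fano's inequality.** Draw $U$ uniformly from $\mathcal U$, and then draw $n$ samples from $\mathcal S_U$. The mutual information between $U$ and the samples is at most
$$
\max_U\mathrm{KL}(\mathbb P_{\mathcal S_U}^{\otimes n}\,\|\,\mathbb Q^{\otimes n})\le3hn=900\epsilon n.
$$
An estimate with error at most $\epsilon$ identifies $U$. If this happens with probability at least $3/4$, Fano's inequality gives
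$$
\frac34\cdot\frac N6\log2\ \le\ 900\epsilon n+\log2.
$$
As $N\ge16$, it follows that $n\ge cN/\epsilon$.

We have $LB>r/8$. Also $(150\epsilon)^{-1/2}\ge\epsilon^{-1/4}$, so $\kappa+1\ge\frac14\log_2\min\{r/K,1/\epsilon\}$. Therefore
$$
N\ge\frac{rK}{320}\log_2\min\Big\{\frac rK,\frac1\epsilon\Big\},
$$
which gives the first term of the theorem.

**Step 6: Confidence.** Take simplices $\mathcal S_1\subset\mathcal S_0$ with volume ratio $1-3\epsilon$. By (3), their distributions are $3\epsilon$ apart. Consider the event that the output is within $\epsilon$ of $\mathbb P_{\mathcal S_1}$. It has probability at least $1-\zeta$ under $\mathcal S_1$ and at most $\zeta$ under $\mathcal S_0$. Since $\mathbb P_{\mathcal S_0}^{\otimes n}\ge(1-3\epsilon)^n\,\mathbb P_{\mathcal S_1}^{\otimes n}$, we get $\zeta\ge(1-3\epsilon)^n(1-\zeta)$. For $\zeta\le1/4$ this gives $n\ge\log(1/\zeta)/(12\epsilon)$. Averaging the two lower bounds proves the theorem. ∎

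### Proof of Theorem 2

Place the origin at the centroid of $\mathcal S_T$. For a set $\mathcal C$, let $\mu(\mathcal C)=\mathbb P_{\mathcal S_T}(X\notin\mathcal C)$, and let $\hat\mu(\mathcal C)$ be the fraction of samples outside $\mathcal C$.

For $s\ge0$ we have $(1+s)\mathcal C\cap\mathcal S_T\subseteq(1+s)(\mathcal C\cap\mathcal S_T)$. Together with $(1+s)^{-K}\ge1-Ks$, this gives
$$
\mu(\mathcal C)\le\mu\big((1+s)\mathcal C\big)+Ks. \tag{9}
$$
The following lemma, proved in Appendix B, replaces the growth-function bound of [1].

**Lemma 2.** *Under (4), the following hold together with probability at least $1-\zeta$:*

*i) every closed convex set $\mathcal C$ with $\hat\mu(\mathcal C)<1/8$ contains $\frac1{4K}\mathcal S_T$;*

*ii) every $\mathcal S\in\mathbb S_{K,r}$ satisfies $\mu(\mathcal S)\le8\hat\mu(\mathcal S)+\epsilon$.*

If $\mathrm{Vol}(\mathcal S)\le V_T$, then by (3) the error of $\mathcal S$ equals $\mu(\mathcal S)$. If $\mathcal S$ also contains the data, then $\hat\mu(\mathcal S)=0$, and part ii) bounds the error by $\epsilon$. ∎

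### Proof of Theorem 3

i) Work on the event of Lemma 2, with $\epsilon/4$ in place of $\epsilon$. Since $\hat R_{\rm CRR}(\mathcal S_T)=\gamma V_T$, we have $\mathrm{Vol}(\mathcal S^*)\le V_T$. So the error of $\mathcal S^*$ is $\delta=\mu(\mathcal S^*)$, and $\mathrm{Vol}(\mathcal S^*)\ge(1-\delta)V_T$.

Put $t=\epsilon\rho/(32K^2)$ and $\mathcal C=\{x:d_{\mathcal S^*}(x)\le t\}$. Comparing the two risks gives
$$
\sqrt n\,\ell(t)\,\hat\mu(\mathcal C)\le\gamma\big(V_T-\mathrm{Vol}(\mathcal S^*)\big)\le\gamma V_T\delta.
$$
By (5), $\hat\mu(\mathcal C)\le\delta/16<1/8$. Lemma 2 i) now shows that $\mathcal C$ contains $\frac\rho{4K}\mathbb B$. Each facet of $\mathcal S^*$ therefore satisfies
$$
-b_F\ge\frac\rho{4K}-t\ge\frac\rho{8K}.
$$
It follows that $\mathcal C\subseteq(1+s)\mathcal S^*$ with $s=8Kt/\rho=\epsilon/(4K)$. This dilate belongs to $\mathbb S_{K,r}$, so (9) and Lemma 2 ii) give
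$$
\delta\le\mu\big((1+s)\mathcal S^*\big)+\frac\epsilon4\le8\hat\mu(\mathcal C)+\frac\epsilon2\le\frac\delta2+\frac\epsilon2.
$$
Hence $\delta\le\epsilon$.

ii) Compress $\mathcal S_T$ orthogonally toward the hyperplane by a factor $\eta\in(0,1)$. Every sample is within Euclidean distance $\omega$ of the resulting polytope, and planar distance never exceeds Euclidean distance. That polytope thus has risk at most $\sqrt n\,\ell(\omega)+\gamma\eta V_T$, which is below $\gamma V_T/2$ for small $\eta$. Every minimizer then has volume below $V_T/2$, and (3) shows that its error exceeds $1/2$. ∎

## Appendix B: Proofs of Lemmas and Corollaries

### Proof of Lemma 1

Let $V=\mathrm{Vol}(W^\circ)$. Write $U$ as a disjoint union of sets $A_j$ with exposing vectors $p_j$. Put $v_j=(1+h)p_j$ and $\mathcal S_U=\mathrm{conv}(W^\circ\cup\{v_j\}_j)$. Part i) is immediate. Since $\beta\ge2h$,
$$
w^Tv_j=1+h\quad(w\in A_j),\qquad w^Tv_j\le1-h\quad(w\notin A_j). \tag{10}
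$$
For $w\in A_j$, let $\Pi_w=\mathrm{conv}(F_w\cup\{v_j\})$. We claim that
$$
\mathcal S_U=W^\circ\cup\bigcup_{w\in U}\Pi_w, \tag{11}
$$
and that the pieces overlap only in null sets.

By (10) and disjointness, $(v_i+v_j)/2\in W^\circ$ for $i\ne j$. Suppose a convex combination gives positive weight to two of the new vertices. Subtract the smaller weight from both and transfer the total to their midpoint. Repeating this shows that every $x\in\mathcal S_U\setminus W^\circ$ lies on a segment from a single $v_j$ to $W^\circ$. The segment enters $W^\circ$ through a facet whose inequality $v_j$ violates, that is, through some $F_w$ with $w\in A_j$. Thus $x\in\Pi_w$, proving (11).

For $w\in A_j$, a point of $\Pi_w\setminus F_w$ violates the inequality of $w$ and satisfies those of $W\setminus A_j$. It therefore lies neither in $W^\circ$ nor in a pyramid with another apex. Two pyramids $\Pi_w,\Pi_{w'}$ with the same apex $v_j$ meet only in $\mathrm{conv}((F_w\cap F_{w'})\cup\{v_j\})$, because a ray from $v_j$ has a unique first point in $W^\circ$. This set is null, which proves the claim.

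The apex of $\Pi_w$ is $h$ times as far from the hyperplane of $F_w$ as the origin is. So $\mathrm{Vol}(\Pi_w)=hV/|W|$, and $V\le\mathrm{Vol}(\mathcal S_U)\le(1+h)V$.

For ii), assume without loss of generality that $|U\setminus U'|\ge|U\triangle U'|/2$. If $w\in U\setminus U'$, then $w^Tx\le1$ on $\mathcal S_{U'}$, so $\mathbb P_{\mathcal S_{U'}}(\Pi_w)=0$. Under $\mathbb P_{\mathcal S_U}$ these pyramids have total mass at least
$$
\frac h{1+h}\cdot\frac{|U\setminus U'|}{|W|}\ \ge\ \frac h3\cdot\frac{|U\triangle U'|}{|W|},
$$
since $h\le1/2$.

For iii), let $\Delta(x)=\max\{0,\max_{w\in W}w^Tx-1\}$, a constant multiple of the planar distance from $W^\circ$. Let $\mathbb Q$ have density $e^{-K\Delta/h}/Z$. Since $\{\Delta\le t\}=(1+t)W^\circ$,
$$
Z=V\int_0^\infty e^{-u}\Big(1+\frac{hu}K\Big)^K du\le\frac V{1-h}.
$$
Write a point of $\Pi_w$ as $(1-\lambda)z+\lambda v_j$ with $z\in F_w$. Convexity of $\Delta$ gives $\Delta\le\lambda h$ there. For a uniform point of the pyramid, $\lambda$ has density $K(1-\lambda)^{K-1}$ and mean $1/(K+1)$. The pyramids have total mass at most $h$, and $\Delta$ vanishes on $W^\circ$. So $\mathbb E_{\mathcal S_U}\Delta\le h^2/(K+1)$, and
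$$
\mathrm{KL}(\mathbb P_{\mathcal S_U}\,\|\,\mathbb Q)=\log\frac Z{\mathrm{Vol}(\mathcal S_U)}+\frac Kh\,\mathbb E_{\mathcal S_U}\Delta\le\log\frac1{1-h}+h\le3h.\qquad∎
$$

### Proof of Lemma 2

i) Grünbaum's theorem [13] states that a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. For $x\in\frac1{4K}\mathcal S_T$, the body $x+(1-\frac1{4K})\mathcal S_T$ lies in $\mathcal S_T$, has centroid $x$, and has volume at least $\frac34V_T$. So every half-space containing $x$ has probability at least $\frac3{4e}>\frac14$.

Half-spaces have VC dimension $K+1$. By [14], if $n\ge C(K+\log(2/\zeta))$, then with probability at least $1-\zeta/2$ all their empirical frequencies are within $1/8$ of their probabilities. A closed convex set $\mathcal C$ that omits $x$ is disjoint from a half-space containing $x$. On this event it has $\hat\mu(\mathcal C)\ge1/8$, which proves i).

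ii) An isotropic convex body contains the centered ball of radius $\sqrt{(K+2)/K}$ and lies in the one of radius $\sqrt{K(K+2)}$ [15]. The statement is invariant under invertible linear maps, so we may assume
$$
4K\,\mathbb B\subseteq\mathcal S_T\subseteq4K^2\,\mathbb B.
$$
If $\mathcal S\not\supseteq\mathbb B$, then $\hat\mu(\mathcal S)\ge1/8$ by i), and the inequality is trivial. It remains to treat polytopes that contain $\mathbb B$. Their vertices may be arbitrarily far away, so we discretize their polars.

The polar $\mathcal S^\circ$ lies in $\mathbb B$ and has at most $r$ facets. By John's theorem [16], $\mathcal S^\circ=z+AQ$ for a vector $z$, a matrix $A$, and a polytope $Q$ with $\mathbb B\subseteq Q\subseteq K\mathbb B$. Write $Q=\{u:a_j^Tu\le1,\ j\in[r]\}$. These inclusions imply
$$
\max\{\|z\|_2,\ \|A\|_{\rm op},\ \|a_1\|_2,\dots,\|a_r\|_2\}\le1.
$$
The parameters $(z,A,a_1,\dots,a_r)$ thus lie in the unit ball of a normed space of dimension $K+K^2+rK\le2rK$. Put $\eta=\epsilon/(48K^5)$. By the volumetric covering bound, this ball splits into at most $(5/\eta)^{2rK}$ parts of diameter at most $\eta$. Group the polytopes accordingly, and fix a representative of each nonempty group.

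Let $\mathcal S$ have representative $\tilde{\mathcal S}$. If $u\in Q$, then $\tilde a_j^Tu\le1+K\eta$ for all $j$, so $\tilde u=u/(1+K\eta)\in\tilde Q$. Moreover,
$$
\|(z+Au)-(\tilde z+\tilde A\tilde u)\|_2\le\eta+K\eta+K^2\eta\le3K^2\eta.
$$
By symmetry, the two polars are within Hausdorff distance $3K^2\eta$. The gauge of a polytope is the support function of its polar. So on $\mathcal S_T$ the gauges of $\mathcal S$ and $\tilde{\mathcal S}$ differ by at most $\tau=12K^4\eta=\epsilon/(4K)$. With $\mathcal C=(1+\tau)\tilde{\mathcal S}$, we obtain
$$
\mathcal S\cap\mathcal S_T\ \subseteq\ \mathcal C\cap\mathcal S_T\ \subseteq\ (1+2\tau)\mathcal S.
$$
Hence $\hat\mu(\mathcal C)\le\hat\mu(\mathcal S)$, and (9) gives $\mu(\mathcal S)\le\mu(\mathcal C)+\epsilon/2$.

The sets $\mathcal C$ do not depend on the data. If $\mu(\mathcal C)\ge\epsilon/2$, the multiplicative Chernoff bound gives $\hat\mu(\mathcal C)\ge\mu(\mathcal C)/2$ except with probability $e^{-n\epsilon/16}$. Under (4), the total failure probability is at most
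$$
(240K^5/\epsilon)^{2rK}e^{-n\epsilon/16}\le\zeta/2.
$$
Outside this event, every $\mathcal C$ satisfies $\mu(\mathcal C)\le2\hat\mu(\mathcal C)+\epsilon/2$. Therefore $\mu(\mathcal S)\le2\hat\mu(\mathcal S)+\epsilon$. ∎

### Proof of Corollary 1

i) The assumptions give
$$
\log\frac rK\ge\frac a2\log r\ge\frac{a^2}2\log\frac1\epsilon,
\qquad
\log\frac K\epsilon\le\frac2a\log\frac1\epsilon.
$$
Hence $\log\min\{r/K,1/\epsilon\}\ge\frac{a^3}4\log(K/\epsilon)$, and Theorems 1 and 2 match.

ii) For $x>0$, put $\epsilon=C(rK\log n+x)/n$. If $\epsilon<1$, then $K/\epsilon\le n$, so (4) holds with $\zeta=e^{-x}$. Thus the error of the MLE exceeds $\epsilon$ with probability at most $e^{-x}$, which is also true when $\epsilon\ge1$. Integrating over $x$ gives $A(K)=O(K)$.

For the converse, let $K$ be large and take $r=K^2$, $\epsilon=1/K$ and $\zeta=1/4$. By Theorem 1, some $n$ of order $K^4\log K$ is smaller than $n^*$. At this $n$ the minimax expected error is at least $1/(4K)$. So $A(K)\ge n/(4K^3\log n)=\Omega(K)$. ∎

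### Proof of Corollary 2

The centroid of a simplex is at distance $\frac K{K+1}\cdot\frac{V_T}{\mathrm{Area}(F)}$ from the hyperplane of a facet $F$. Hence $\rho\ge V_T^{1/K}/(2\bar\lambda)$. Using $1/(1-e^{-x})\le1+1/x$, we get
$$
\ell\Big(\frac{\epsilon\rho}{32K^2}\Big)^{-1}\le1+\frac{32K}\rho\le1+64\bar\lambda KV_T^{-1/K}.
$$
The assumed sample size therefore satisfies both (4) and (5), and Theorem 3 i) applies. ∎
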